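# A Short Proof that Learning from Samplings Cannot Be Made Uniform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Kinber showed that a class of languages can be learnable from each individual sampling although no single learner succeeds on all samplings. We give a short, elementary proof of this theorem. The class consists of the set of natural numbers and one explicit chain of finite extensions of the odd numbers. Two samplings already defeat every learner, computable or not. We also prove the version in which the learner has an oracle for the sampling, and obtain four further separations of Jain and Kinber by the same method. No proof uses the recursion theorem or a priority argument.

**Keywords:** Inductive inference, samplings, uniform learning.

## 1 Introduction

Suppose that the members of an unknown language are listed for a learner, who may revise its guess at a grammar after each of them. In the model of Gold [Gol67], the list is complete, and the guesses have to settle on a grammar for the language. If only a subset $X$ of the language $L$ is listed, one may ask instead for a grammar that generates all of $X$ and nothing outside $L$. Jain and Kinber [JK08] investigated this requirement for arbitrary subsets $X$. More recently, Kleinberg and Wei [KW25] gave a topological characterization of a closely related criterion.

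In [JK10], Jain and Kinber let a set $A$ of positions, called a *sampling*, determine the subset. The elements of $L$ are arranged by size, and the learner is shown those whose positions lie in $A$. Their main separation [JK10, Theorem 7] says that having a learner for each sampling is weaker than having one learner for all samplings. This remains so if the single learner need only converge semantically, and need only handle samplings that discard an initial part of the language.

Their proof, the only earlier one we know of, has three steps. First, a non-union theorem for recursive functions, in the style of [BB75], is proved by a stage construction that uses the recursion theorem. Next, the functions are recoded so that their first $j$ values tell to which half of the union they belong. Finally, one recoded function is chosen against the $j$-th machine, for each $j$.

Our proof (Theorem 4) dispenses with all three steps. The $k$-th element of $N=\{0,1,2,\ldots\}$ is $k$, whereas the $k$-th element of a language that omits $0$ exceeds $k$. So a learner that knows the least position in the sampling can tell $N$ from all languages that omit $0$. A uniform learner, however, must also handle $N$ with its least element removed. That set is the union of an ascending chain of languages omitting $0$, and Gold's argument applies.

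Jain and Kinber remark that their theorem survives when the learner is given the sampling as an oracle. We prove this as Theorem 5. For that variant we keep their device of choosing one language per machine and storing finitely many exceptions in a table. We then use a single construction to recover their three theorems on extending learnability to larger sets of samplings (Corollary 9) and their non-union theorem (Theorem 10). Theorems 4 and 5 do not depend on this later material.

Several ingredients are known. Proposition 3 is Gold's argument against ascending chains [Gol67], and we include its proof. Recognizing a language by a finite part of it is the idea behind Angluin's tell-tale sets [Ang80]. That the removal of a single element can destroy learnability is noted, for example, in [KW25]. In the later construction, the idea of identifying a language by elements placed between the sampled positions comes from [JK10]. Obtaining an immune set by coding initial segments of a non-recursive set goes back to Dekker and Myhill [DM58].

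## 2 Preliminaries

### 2.1 Notations

We follow [Rog67] for recursion theory and [JK10] for learning. We write $N$ for the natural numbers including $0$, $O$ for the odd numbers, and $\mathcal P(A)$ for the set of subsets of $A$. Intervals such as $[a,b)$ and $[a,\infty)$ consist of natural numbers. If $S=\{y_0<y_1<\cdots\}$, then $y_i$ is the *$i$-th element* of $S$, and $i$ is its *position*. We fix a computable pairing function $\langle\cdot,\cdot\rangle$ that increases in each argument.

A *language* is a recursively enumerable (r.e.) subset of $N$, and $W_e$ is the language with *grammar* $e$ in a fixed acceptable numbering. We write $K$ for the halting set and $\chi_K$ for its characteristic function. An infinite set without infinite r.e. subsets is *immune*, and an r.e. set with immune complement is *simple*. INF and REinf consist of the infinite sets and the infinite r.e. sets, respectively, and $\mathrm{COINIT}=\{[j,\infty)\mid j\in N\}$.

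### 2.2 Preliminaries for Learning

The *content* of a sequence over $N\cup\{\#\}$ is the set of numbers occurring in it. A *text* for $X$ is an infinite sequence with content $X$. Juxtaposition of sequences means concatenation. A *learner* is an algorithm mapping finite sequences to grammars, and its *conjectures* on a text are its outputs on the finite prefixes of that text. The learners we construct are total, while our negative results also cover partial learners.

**Definition 1.** Let $X\subseteq L\subseteq N$.

(a) $\mathbf M$ **Ex**-*learns the pair* $(X,L)$ if, on every text for $X$, its conjectures converge to a grammar $e$ with $X\subseteq W_e\subseteq L$.

(b) $\mathbf M$ **Bc**-*learns the pair* $(X,L)$ if, on all but finitely many prefixes of every text for $X$, it outputs some grammar $e$ with $X\subseteq W_e\subseteq L$.

For a recursive set $C$, let $\mathbf{Add}_C$ be the learner that conjectures $C\cup\mathrm{content}(\sigma)$ on input $\sigma$. It computes this grammar from a fixed decision procedure for $C$ and the finite set $\mathrm{content}(\sigma)-C$. Thus $\mathbf{Add}_C$ **Ex**-learns $(X,L)$ whenever $C\cup X\subseteq L$ and $X-C$ is finite.

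## 3 Definitions for Learning from Samplings

A *sampling* is any set $A\subseteq N$, possibly finite or empty. For an infinite language $L=\{y_0<y_1<\cdots\}$, the *$A$-sampling of $L$* is
$$L|_A=\{y_i\mid i\in A\}.$$

**Definition 2.** [JK10] Let $\mathcal L$ be a class of infinite languages and $\mathcal A$ a set of samplings.

(a) $\mathbf M$ $\mathbf{SublangEx}_A$-*identifies* $\mathcal L$ if it **Ex**-learns $(L|_A,L)$ for every $L\in\mathcal L$. If such a learner exists, we write $\mathcal L\in\mathbf{SublangEx}_A$.

(b) $\mathcal L\in\mathbf{SublangEx}_{\mathcal A}$ if $\mathcal L\in\mathbf{SublangEx}_A$ for every $A\in\mathcal A$.

(c) $\mathcal L\in\mathbf{UniSublangEx}_{\mathcal A}$ if one learner $\mathbf{SublangEx}_A$-identifies $\mathcal L$ for every $A\in\mathcal A$.

(d) $\mathcal L\in\mathbf{PUniSublangEx}_{\mathcal A}$ if there is one oracle machine $\mathbf M$ such that $\mathbf M^A$ $\mathbf{SublangEx}_A$-identifies $\mathcal L$ for every $A\in\mathcal A$.

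Replacing **Ex** by **Bc** throughout gives the corresponding **Bc** criteria.

## 4 Results

All our negative results rest on the following form of Gold's argument. It makes no use of the computability of $\mathbf M$.

**Proposition 3.** *Let $X_0\subseteq X_1\subseteq\cdots$ have union $X$. Suppose that, for every $n$, $\mathbf M$ **Bc**-learns a pair $(X_n,L_n)$ with $X\not\subseteq L_n$. Then $\mathbf M$ **Bc**-learns no pair $(X,L)$.*

*Proof.* Let $x_0,x_1,\ldots$ be a text for $X$, and let $\sigma_0$ be empty. Given a finite sequence $\sigma_s$ with content in $X$, choose $n$ with $\mathrm{content}(\sigma_sx_s)\subseteq X_n$, and extend $\sigma_sx_s$ to a text for $X_n$. On some prefix $\sigma_{s+1}$ of this text that extends $\sigma_sx_s$, the learner conjectures a subset of $L_n$. This conjecture does not cover $X$. The limit of the $\sigma_s$ is therefore a text for $X$ on which infinitely many conjectures fail to cover $X$. ∎

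The main theorem follows directly.

**Theorem 4.** [JK10, Theorem 7] $\mathbf{SublangEx}_{\mathcal P(N)}-\mathbf{UniSublangBc}_{\mathrm{COINIT}}\neq\emptyset$.

*Proof.* Let
$$L_n=O\cup\{1,\ldots,n\},\qquad \mathcal L=\{N\}\cup\{L_n\mid n\in N\}.$$

Fix a sampling $A$. If $A=\emptyset$, the learner always conjectures $\emptyset$. Otherwise let $k=\min(A)$. The learner follows $\mathbf{Add}_O$ until $k$ appears in the input, and from then on outputs a fixed grammar for $N$. If the target is $N$, then $k$ does appear, since $N|_A=A$. If the target is $L_n$, then all elements of $L_n|_A$ exceed $k$, since $0\notin L_n$. The learner then follows $\mathbf{Add}_O$ forever, and succeeds because $O\subseteq L_n$ and $L_n-O$ is finite. Hence $\mathcal L\in\mathbf{SublangEx}_{\mathcal P(N)}$.

A uniform learner for COINIT would **Bc**-learn every pair $(L_n,L_n)$, because of the sampling $[0,\infty)$. It would also **Bc**-learn $(N-\{0\},N)$, because of the sampling $[1,\infty)$. As the $L_n$ form an ascending chain of proper subsets of $N-\{0\}$ with union $N-\{0\}$, this contradicts Proposition 3. ∎

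An oracle for a nonempty sampling $A$ yields $\min(A)$, so the oracle version needs a different class. We shift the same example by $j$ positions and play it against the $j$-th machine.

**Theorem 5.** [JK10, remark before Theorem 7] $\mathbf{SublangEx}_{\mathcal P(N)}-\mathbf{PUniSublangBc}_{\mathrm{COINIT}}\neq\emptyset$.

*Proof.* Let $\mathbf M_0,\mathbf M_1,\ldots$ list all oracle machines. Put $A_j=[j,\infty)$ and
$$U_j=\{\langle j,x\rangle\mid x<j\text{ or }x\ge 2j\},$$
$$V_{j,n}=\{\langle j,x\rangle\mid x\ge j\text{ and }(x<2j+n\text{ or }x\in O)\}.$$
The sampling $A_j$ removes the $j$ least elements of a language. For both $U_j$ and $V_{j,n}$, these are the elements with $x<2j$. So the sets $V_{j,n}|_{A_j}$, $n\in N$, form an ascending chain with union $U_j|_{A_j}=\{\langle j,x\rangle\mid x\ge 2j\}$, and no $V_{j,n}$ contains this union. By Proposition 3 there is a language
$$H_j\in\{U_j,V_{j,0},V_{j,1},\ldots\}$$
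such that $\mathbf M_j^{A_j}$ does not **Bc**-learn $(H_j|_{A_j},H_j)$. Thus $\mathcal L=\{H_j\mid j\in N\}$ is not in $\mathbf{PUniSublangBc}_{\mathrm{COINIT}}$.

Now fix a sampling $A$. The empty sampling is handled as before, so let $k=\min(A)$. The learner stores grammars for $H_0,\ldots,H_k$. It conjectures $\emptyset$ until the first datum $\langle j,x\rangle$ arrives. If $j\le k$, it outputs the stored grammar for $H_j$. If $j>k$, it follows $\mathbf{Add}_{V_{j,0}}$ until $\langle j,k\rangle$ appears, and from then on outputs a fixed grammar for $U_j$.

For $j>k$, the number $\langle j,k\rangle$ is the $k$-th element of $U_j$ and belongs to no $V_{j,n}$. So it appears exactly when $H_j=U_j$. Otherwise $H_j$ is a finite extension of $V_{j,0}$, and $\mathbf{Add}_{V_{j,0}}$ succeeds. Hence $\mathcal L\in\mathbf{SublangEx}_{\mathcal P(N)}$. ∎

If the sampling is supplied as a second text, the same proof works with the increasing text for $A_j$ in place of the oracle.

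This completes the main theorem in both its forms. For the further separations, we place an ascending chain at a prescribed set of positions.

**Definition 6.** For an infinite set $B=\{b_0<b_1<\cdots\}$, let $g_B(0)=b_0$ and $g_B(i+1)=b_{i+1}-b_i-1$. Call $B$ *tame* if $\{\langle i,t\rangle\mid t<g_B(i)\}$ is r.e. and $g_B$ is bounded by a nondecreasing recursive function.

Every infinite recursive set is tame. Fix a tame set $B$ with bound $h$. Order the triples
$$(m,t,c),\qquad m\in N,\quad 0\le t\le h(m),\quad c\in\{0,\ldots,m\}\cup\{\infty\},$$
lexicographically. For each $m$ there are finitely many, so we can identify these triples with $N$ by a computable order-preserving bijection. Call $p_m=(m,h(m),0)$ a *marker*, and call a triple with $t<h(m)$ a *filler*.

For $n\in N$, put $R_n=O\cup[0,n)$ and $c_n(m)=\min(n,m)$. Put $R_\infty=N$ and $c_\infty(m)=\infty$. For $n\in N\cup\{\infty\}$, let $P_n=\{p_m\mid m\in R_n\}$ and
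$$L^B_n=P_n\cup\{(m,t,c_n(m))\mid \text{for some } i,\ m\text{ is the $i$-th element of }R_n\text{ and }t<g_B(i)\}.$$
The added triples are fillers, since $g_B(i)\le h(i)\le h(m)$. By tameness, $L^B_n$ is r.e., and a grammar for it can be computed from $n$.

**Proposition 7.** *(a) $L^B_n|_B=P_n$ for all $n\in N\cup\{\infty\}$. The sets $P_n$, $n\in N$, form an ascending chain with union $P_\infty$, and $P_\infty\not\subseteq L^B_n$ for finite $n$.*

*(b) There is a learner $\mathbf G_B$ that **Ex**-learns $(X,L^B_n)$ for every $X\subseteq L^B_n$, provided that $n$ is finite or $X$ contains a filler.*

*Proof.* (a) In increasing order, $L^B_n$ consists of $g_B(0)$ fillers, a marker, $g_B(1)$ fillers, a marker, and so on. Its $i$-th marker thus has position $i+g_B(0)+\cdots+g_B(i)=b_i$. The chain property is inherited from the $R_n$, and $p_{2n}\notin L^B_n$ for finite $n$.

(b) Let $\mathbf G_B$ follow $\mathbf{Add}_{P_0}$ until it first sees a filler $(m,t,c)$ with $c\neq m$. From then on it outputs a fixed grammar for $L^B_c$. Any such filler in $L^B_n$ has $c=n$, so $\mathbf G_B$ succeeds if $X$ contains one. This covers the case $n=\infty$.

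If $n$ is finite and $X$ contains no such filler, then every element of $X$ with first coordinate $m>n$ is a marker $p_m$ with $m$ odd. So $X-P_0$ is finite. As $P_0\subseteq L^B_n$, the learner $\mathbf{Add}_{P_0}$ succeeds. ∎

**Theorem 8.** *For every tame $B$,* $\mathbf{UniSublangEx}_{\mathcal P(N)-\mathcal P(B)}-\mathbf{SublangBc}_B\neq\emptyset$.

*Proof.* Let $\mathcal L=\{L^B_n\mid n\in N\cup\{\infty\}\}$. If $A\not\subseteq B$, then each $L^B_n|_A$ contains a filler, so $\mathbf G_B$ succeeds. By Propositions 7(a) and 3, $\mathcal L\notin\mathbf{SublangBc}_B$. ∎

Three choices of $B$ give Theorems 16, 17 and 18 of [JK10], the last now with a uniform learner.

**Corollary 9.** *(a)* $\mathbf{UniSublangEx}_{\mathrm{REinf}}-\mathbf{SublangBc}_{\mathrm{INF}}\neq\emptyset$.

*(b) If $\mathcal S$ is the class of simple sets, then* $\mathbf{UniSublangEx}_{\mathcal S}-\mathbf{SublangBc}_{N-O}\neq\emptyset$.

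*(c) For every infinite recursive $B\ne N$,* $\mathbf{UniSublangEx}_{\mathcal P(N)-\mathcal P(B)}-\mathbf{SublangBc}_B\neq\emptyset$.

*Proof.* (a) By Theorem 8 it suffices to find a tame immune set. Let
$$b_i=i^2+\mathrm{card}(K\cap[0,i)),\qquad B=\{b_i\mid i\in N\}.$$
Then $g_B(0)=0$ and $g_B(i+1)=2i+\chi_K(i)$, so $B$ is tame. Since $i^2\le b_i<(i+1)^2$, from $b_i$ one can compute both $i$ and $\mathrm{card}(K\cap[0,i))$. Enumerating $K$ until that many elements below $i$ have appeared then yields $K\cap[0,i)$. An infinite r.e. subset of $B$ would therefore make $K$ recursive, so $B$ is immune.

(b) Apply Theorem 8 with $B=N-O$. No simple set is contained in $B$, since its complement would then contain $O$.

(c) This is a special case of Theorem 8. ∎

Finally, we place the chain at one set of positions and its union at another.

**Theorem 10.** [JK10, Theorem 10] *If $A$ and $B$ are distinct infinite recursive sets, then*
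$$(\mathbf{SublangEx}_A\cap\mathbf{SublangEx}_B)-\mathbf{UniSublangBc}_{\{A,B\}}\neq\emptyset.$$

*Proof.* By symmetry, assume that there is a $b\in B-A$, and let $r$ be its position in $B$. Use one bound $h$ for both $g_A$ and $g_B$, and let
$$\mathcal L=\{L^A_\infty\}\cup\{L^B_n\mid r<n<\infty\}.$$
A uniform learner would **Bc**-learn $(P_\infty,L^A_\infty)$ and all pairs $(P_n,L^B_n)$ with $r<n<\infty$. This contradicts Proposition 3.

For each of the two samplings, we name a number $z$ that is sampled from $L^A_\infty$ and from no other member of $\mathcal L$.

- For $B$, let $z$ be the $b$-th element of $L^A_\infty$. It is a filler since $b\notin A$, whereas each $L^B_n|_B$ consists of markers.
- For $A$, let $z=p_r$. It belongs to $L^A_\infty|_A=P_\infty$, whereas its position in $L^B_n$ is $b\notin A$ for every $n>r$.

In either case, let the learner follow $\mathbf G_B$ until $z$ appears, and from then on output a fixed grammar for $L^A_\infty$. It succeeds by Proposition 7(b). ∎

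## 5 Conclusion

The gap between non-uniform and uniform learning from samplings is already present in Gold's example of a chain and its union. The proof of Theorem 4 exhibits it for a uniformly recursive class of ultimately periodic sets, for just the two samplings $N$ and $N-\{0\}$, and against learners of unlimited computational power.

The same example accounts for the oracle version and for Theorems 10, 16, 17 and 18 of [JK10]. It does not settle the question, raised there, of whether learnability from all infinite recursive samplings implies learnability from all infinite r.e. samplings. Theorem 8 cannot separate these two, because every infinite r.e. set has an infinite recursive subset.

## References

[Ang80] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

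[DM58] J. C. E. Dekker and J. Myhill. Retraceable sets. *Canadian Journal of Mathematics*, 10:357–373, 1958.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[JK08] S. Jain and E. Kinber. Learning and extending sublanguages. *Theoretical Computer Science*, 397(1–3):233–246, 2008.

[JK10] S. Jain and E. Kinber. Inductive inference of languages from samplings. In *Algorithmic Learning Theory (ALT 2010)*. Springer, 2010. doi:10.1007/978-3-642-16108-7_27.

[KW25] J. Kleinberg and F. Wei. Language generation and identification from partial enumeration: Tight density bounds and topological characterizations. arXiv:2511.05295, 2025.

[Rog67] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
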